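# Fisher information of the 2-dimensional empirical distribution of a hidden Markov model: beyond dimension 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signals of a hidden Markov model (HMM) are discretized into $K$ cells, and only the table of the $n$ consecutive pairs is kept. We study the Fisher information of this table when $K$ grows with $n$. Suppose that sums over pairs are not already efficient. Then, to first order, the table is no more informative than such sums if and only if $K/n\to0$, and it is as informative as the whole sample if and only if $K/n\to\infty$. The table also sees parameters on which the law of a pair does not depend. If a parameter first appears in the law of $r+2$ consecutive signals and $K\le n^{1-\varepsilon}$, the information is of order $K^r/n^{r-1}$, up to a bounded additive term. This yields an infinite sequence of thresholds $K=n^{1-1/r}$ for consistent estimation. Examples realize all of them.

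## 1. Introduction

### 1.1. Background

Let $(X_t)$ be a Markov chain on $\{1,\dots,m\}$ with transition matrix $P$. Given the chain, the signals $Y_t$ are independent, and $Y_t$ has law $q_{X_t}$ on a Borel set $S\subset\mathbb R^l$. Both $P$ and the $q_i$ depend on a parameter $\theta$.

Inference from short blocks of signals is a classical substitute for the full likelihood; see Rydén [14] (1994). For a fixed finite alphabet, Hayashi [8] (2022) computed the asymptotic variance of an estimator based on the histogram of $k$-blocks. Hu, Wang and Wu [9] (2023) built their maximum entropy estimator (MEE) on
$$L_n^{Y,2}=\frac1n\sum_{t=1}^n\delta_{(Y_{t-1},Y_t)}.$$
They proved that the law of a pair identifies $\theta$ when finite mixtures of the signal laws are identifiable. For unrestricted signal laws one uses triples, as in Gassiat, Cleynen and Robin [6] (2016), or additional geometric conditions, as in Huang, Fu and Sidiropoulos [10] (2018).

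### 1.2. Motivation

In [9], $L_n^{Y,2}$ is called *asymptotically sufficient* because its limit determines $\theta$, and one of the proposed treatments of continuous signals is to discretize them. Is the resulting table sufficient in the sense of Fisher information? And is its information really only about the law of a pair?

The answers must depend on the number of cells. With atomless signals and no discretization, all values are distinct. The pairs can then be chained together, and $L_n^{Y,2}$ determines the whole sample. With $K=o(n)$ cells, each cell is visited many times and the links between pairs are lost.

Several earlier works are related to these questions.

- Whittle [16] (1955) and Cowan [3] (1991) gave exact formulas for Markov chains conditioned on their transition counts. There the counts and the initial state are sufficient.
- Motahari, Bresler and Tse [12] (2013) studied when the sequence itself can be recovered from its fragments.
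- DeGroot and Goel [4] (1980), Bai and Hsing [1] (2005), and Jiao, Wu and Xu [11] (2025) studied the *broken sample*, in which two coordinates are observed without their pairing. In regular cases it retains a bounded amount of information on their dependence.
- For batches of independent categorical records, [17] relates higher moments of marginal tables to interactions covered by several tables.

Our table contains one broken sample for each cell, formed by its predecessors and its successors. This suggests that it has information of order $K$ on triples. But the $K$ broken samples overlap, they must fit into a single path, and the path is not Markov. To our knowledge, the information in the table has not been determined for growing $K$.

### 1.3. Objective

Let $\mathcal I_{n,K}$ be the Fisher information of the table, $I$ the information per signal of the full sample, and $J_2$ the information per signal available from sums $\sum_t f(Y_{t-1},Y_t)$. We prove two results.

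1. If $J_2<I$, then $\mathcal I_{n,K}/n\to J_2$ exactly when $K/n\to0$, and $\mathcal I_{n,K}/n\to I$ exactly when $K/n\to\infty$ (Theorem 4.1).
2. If the law of $r+1$ consecutive signals has zero derivative in $\theta$ and the law of $r+2$ signals does not, then for large $K\le n^{1-\varepsilon}$ (Theorem 5.1)
$$c\,\frac{K^r}{n^{r-1}}\le \mathcal I_{n,K}\le C\Big(1+\frac{K^r}{n^{r-1}}\Big).$$

Thus a table of pairs reveals the law of triples when $K\to\infty$, of quadruples when $K\gg n^{1/2}$, of quintuples when $K\gg n^{2/3}$, and so on. None of these thresholds can be lowered.

### 1.4. Organization

Section 2 states the assumptions. Section 3 introduces the tools for the lower and upper bounds. The two theorems are proved in Sections 4 and 5. Section 6 gives examples, and Section 7 returns to the MEE. Three technical proofs are placed in the Appendix.

## 2. Assumptions and the $k$-dimensional information

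### 2.1. Notations

The parameter $\theta$ is real; a vector parameter is treated direction by direction. We work at a fixed $\theta$, and a dot denotes the derivative there. Partitions and statistics are held fixed when we differentiate.

Let $Q_k$ be the law of $k$ consecutive signals, $\Lambda_k$ its score, and $\dot Q_kf=Q_k(f\Lambda_k)$. Write $\Lambda$ for the score of $(Y_0,\dots,Y_n)$.

For each $K$, the space $S$ is partitioned into $K$ cells. The *letter* $W_t\in\{1,\dots,K\}$ is the cell containing $Y_t$. Put
$$N(a,b)=\sum_{t=1}^n1_{\{W_{t-1}=a,\,W_t=b\}},\qquad \Lambda^N=\mathbb E[\Lambda\mid N],\qquad \mathcal I_{n,K}=\mathbb E(\Lambda^N)^2,\qquad d=\frac nK .$$
Positive constants $c,C$ may change from line to line and never depend on $n$ or $K$.

### 2.2. Assumptions

The following are assumed throughout.

**(H0)** *The matrix $P=(p_{ij})$ is $C^1$ in $\theta$ and has positive entries. The chain starts from its invariant law $\mu$.*

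**(H1)** *Each $q_i$ is differentiable in quadratic mean in $\theta$.*

**(H2)** *Every cell has $Q_1$-probability between $c/K$ and $C/K$. For $f\in L^2(Q_1)$, the conditional expectation of $f$ given the partition tends to $f$ in $L^2(Q_1)$ as $K\to\infty$.*

Quantile intervals satisfy (H2) when $Q_1$ is an atomless law on $\mathbb R$. In Section 5 we also use

**(H3)** *The scores of the $q_i$ are bounded.*

Fix $\delta\in(0,1)$ with $\delta\mu_j\le p_{ij}\le\mu_j/\delta$. We record three standard facts.

- **(F1)** The joint law of a bounded number of disjoint blocks of signals lies between $c$ and $C$ times the product of their laws. Given the hidden chain, each letter takes each value with probability at most $C/K$.
- **(F2)** If $f,g$ are functions of two blocks at distance $j$, then $|\mathrm{Cov}(f,g)|\le C(1-\delta)^j\|f\|_2\|g\|_2$.
- **(F3)** $Q_k\Lambda_k^2\le Ck$. Under (H3), also $|\Lambda_k|\le Ck$.

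The first two follow by conditioning on hidden states, and their constants do not depend on the block lengths. For the third, $\Lambda_k$ is a conditional expectation of the complete-data score, which is a sum of $k$ martingale differences.

### 2.3. The $k$-dimensional information

For a function $f$ of $k$ signals, set $\Sigma_nf=\sum_{t=0}^{n+1-k}f(Y_t,\dots,Y_{t+k-1})$. By (F2),
$$\mathrm{Cov}(\Sigma_nf,\Sigma_ng)=n\,\sigma(f,g)+O(\|f\|_2\|g\|_2),$$
where the bilinear form $\sigma$ is continuous on each $L^2(Q_k)$. Write $\sigma^2(f)=\sigma(f,f)$.

**Definition 2.1.** The *$k$-dimensional information* is
$$J_k=\sup_{f\in L^2(Q_k)}\{2\dot Q_kf-\sigma^2(f)\}.$$

Equivalently, $J_k$ is the least constant with $(\dot Q_kf)^2\le J_k\sigma^2(f)$ for all $f$. It is the optimal information of such estimating functions in the sense of Godambe [7]. We include a proof of the following familiar fact.

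**Proposition 2.2.** *The limit $I=\lim_kQ_k\Lambda_k^2/k$ exists, and $J_k\uparrow I$.*

*Proof.* Expanding $\mathrm{Var}(\Lambda-\Sigma_nf)\ge0$ gives $J_k\le\liminf_n\mathbb E\Lambda^2/n$.

Conversely, take $f=\Lambda_k$ and $j=\lceil\sqrt k\rceil$, and split $\Sigma_nf$ according to $t$ modulo $k+j$. By (F2) and Minkowski's inequality,
$$\sigma^2(f)\le(k+j)\big(1+C(1-\delta)^j\big)Q_k\Lambda_k^2.$$
Since $\dot Q_kf=Q_k\Lambda_k^2$, we get $J_k\ge(1-o(1))Q_k\Lambda_k^2/k$. ∎

For bounded $f$, let $f^K$ be its conditional expectation given the $k$ letters, computed under $Q_1^{\otimes k}$. By (H2) and (F1), $f^K\to f$ in $L^2(Q_k)$. We write $\bar\Sigma_nf=\Sigma_nf^K-\mathbb E\Sigma_nf^K$.

## 3. Chains of pairs and regeneration

### 3.1. Chains of pairs

A sum over blocks of length $r+2$ can be imitated by gluing $r+1$ observed pairs in all possible ways. The construction and its analysis are in Section 8.1.

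**Proposition 3.1.** *Fix $r\ge1$, $\eta>0$ and $\phi=f_0\otimes\dots\otimes f_{r+1}$ with $|f_i|\le1$. For all large $K$ there are a function $\phi_K$ of $r+2$ letters, with $\|\phi_K-\phi\|_2\le\eta$, and a function $T$ of $N$, such that $U=T-\Sigma_n\phi_K$ satisfies*

(a) $|\mathbb EU|+|\partial_\theta\mathbb EU|\le C_\eta\,nK^{-1/2}$;

(b) $\mathrm{Var}\,U\le C_\eta\,n(d+d^r)$;

(c) $|\mathrm{Cov}(U,\Sigma_nf)|\le C_\eta\|f\|_\infty(nK^{-1/2}+d^2)$ *for every function $f$ of two letters.*

### 3.2. Regeneration

We use the splitting construction of Nummelin [13]. For $0<\kappa\le\delta/4$ write
$$P=\kappa\mathbf 1\mu+(1-\kappa)R.$$
The stochastic matrix $R$ has invariant law $\mu$, and $R_{ij}\ge\delta\mu_j/2$. The HMM with matrix $R$ satisfies (F1)–(F3), with $\delta/2$ in place of $\delta$, uniformly in $\kappa$. Let $\rho_\ell$ be its law of $\ell$ consecutive letters, and put $s_\ell=\dot\rho_\ell/\rho_\ell$.

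Mark each of the $n$ steps independently with probability $\kappa$. At a marked step draw the next state from $\mu$, and otherwise use $R$. The marks cut $W_0\cdots W_n$ into *words* $\omega_1,\dots,\omega_M$. Given the marks, the words are independent, and a word of length $\ell$ has law $\rho_\ell$.

The law of the marks does not depend on $\theta$. Writing $s(w)=s_{|w|}(w)$, we therefore have
$$\mathcal I_{n,K}=\mathbb E\Big[\Lambda^N\sum_{j\le M}s(\omega_j)\Big].\tag{3.1}$$
Call $M$ *typical* if $\kappa n/2\le M\le2\kappa n$. The other values have exponentially small probability. By (F3) and Cauchy–Schwarz, they contribute at most $C_\kappa\sqrt{\mathcal I_{n,K}}$ to (3.1).

### 3.3. Hoeffding decomposition

From now on $n$ is large, and constants may depend on $\kappa$ unless stated otherwise. Fix a typical $M$ and put
$$p=\frac M{n+1},\qquad g_\ell=p(1-p)^{\ell-1},\qquad \rho=\sum_\ell g_\ell\rho_\ell,\qquad \mathbf P=\rho^{\otimes M}.$$
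Given $M$, the word lengths form a uniform composition of $n+1$. So the words have law $\mathbf P(\cdot\mid\mathcal E)$, where $\mathcal E=\{\sum_j|\omega_j|=n+1\}$. The local limit theorem for geometric variables gives
$$\mathbf P(\mathcal E)\ge cn^{-1/2},\qquad \mathbf P(\mathcal E\mid\omega_j,\ j\in V)\le Cn^{-1/2}\quad\text{if }|V|\le M/2.\tag{3.2}$$

For a function $F$ on $\mathcal E$, set $\|F\|_M^2=\mathbb E[F^2\mid M]$ and $F^*=F1_{\mathcal E}/\mathbf P(\mathcal E)$. Let $F^*=\sum_VF^*_V$ be its Hoeffding decomposition under $\mathbf P$.

A *kernel of order $k$* is a function of words $w^1,\dots,w^k$ obtained as follows: evaluate $F^*_{\{j_1,\dots,j_k\}}$ at $\omega_{j_i}=w^i$, and average over distinct $j_1,\dots,j_k$ with weights $O(n^{-k})$. For uniform weights the kernel is denoted by $\Delta(w^1,\dots,w^k)$. Let $\langle w^1,\dots,w^k\rangle$ be the corresponding uniform average of $\mathbf E[F^*\mid\omega_{j_i}=w^i,\ i\le k]$. Then
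$$\langle w^1,\dots,w^k\rangle=\sum_{V\subset\{1,\dots,k\}}\Delta\big((w^i)_{i\in V}\big),\tag{3.3}$$
and, for every centered $h\in L^2(\rho)$,
$$\mathbb E\Big[F\sum_jh(\omega_j)\Bigm|M\Big]=M\sum_\ell g_\ell\int\Delta(w)h(w)\,\rho_\ell(dw).\tag{3.4}$$

A list $\mathcal A=(A_1,\dots,A_k)$ of nonempty integer intervals in $[1,\ell]$ is *admissible* if any two members share at most one point. Repeated singletons are allowed. Its *components* are those of its intersection graph. For $|w|=\ell$, let $w_{\mathcal A}=(w_{A_1},\dots,w_{A_k})$ be the list of subwords.

**Lemma 3.2.** *Let $\mathcal A$ be admissible, with $k$ members and $\nu$ components. Under $\rho_\ell$,*
$$\mathrm{Law}(w_{\mathcal A})\le C_kK^{k-\nu}\,\rho_{|A_1|}\otimes\dots\otimes\rho_{|A_k|}.\tag{3.5}$$
*Every kernel $\Phi$ of order $k$ satisfies*
$$\int\Phi(w_{\mathcal A})^2\rho_\ell(dw)\le C_k\,g_\ell^{-1}K^{k-\nu}n^{-k}\|F\|_M^2.\tag{3.6}$$

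*Proof.* By (F1), the components can be treated separately. Within a component, the members of length at least 2 follow one another and overlap at their endpoints. For a letter $b$ and words $x,y$, (F1) and (H2) give, with the length subscripts suppressed,
$$\rho_\cdot(xby)\le CK\rho_\cdot(xb)\rho_\cdot(by),\qquad 1\le CK\rho_1(b).$$
So each member after the first in its component costs a factor $CK$. This proves (3.5).

If $|V_0|=\lfloor M/2\rfloor$, Cauchy–Schwarz and (3.2) give
$$\sum_{V\subset V_0}\mathbf E(F^*_V)^2=\mathbf E\big(\mathbf E[F^*\mid\omega_j,\ j\in V_0]\big)^2\le Cn^{-1/2}\,\mathbf E(F^*)^2\le C\|F\|_M^2.$$
Averaging over $V_0$ yields $\sum_{|V|=k}\mathbf E(F^*_V)^2\le C_k\|F\|_M^2$. Hence $\int\Phi^2d\rho^{\otimes k}\le C_kn^{-k}\|F\|_M^2$ by Jensen's inequality.

Finally, $\sum_i(|A_i|-1)\le\ell-1$, so $\prod_ig_{|A_i|}\ge p^{k-1}g_\ell$. Now (3.6) follows from (3.5). ∎

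## 4. The asymptotic sufficiency of the table

**Theorem 4.1.** *Let $K=K_n\to\infty$. All limit points of $\mathcal I_{n,K}/n$ lie in $[J_2,I]$. If $J_2<I$, then*
$$\frac{\mathcal I_{n,K}}n\to J_2\iff\frac Kn\to0,\qquad\qquad \frac{\mathcal I_{n,K}}n\to I\iff\frac Kn\to\infty .$$

### 4.1. Splitting the score

Let $\mathcal L_\ell\subset L^2(\rho_\ell)$ be the space of functions
$$\alpha(w_1)+\sum_{i<\ell}f(w_i,w_{i+1})+\beta(w_\ell).$$
Write $s_\ell=s'_\ell+s''_\ell$ with $s'_\ell\in\mathcal L_\ell$ and $s''_\ell\perp\mathcal L_\ell$. Both parts are centered. The following lemma is proved in Section 8.2.

**Lemma 4.2.** *We have $\|s'_\ell\|_2\le\sqrt{\ell J_2}+C_1(1+\kappa\sqrt\ell)$, where $C_1$ does not depend on $\kappa$ or $\ell$. If $\dot Q_2=0$, then $s'_\ell=0$.*

To handle $s''$ we use the block switch of Diaconis and Freedman [5]: exchanging the two segments between three occurrences of one letter preserves $N$.

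Given a function $F$ of $W_0,\dots,W_n$, average $\mathbf E[F^*\mid\omega_i=w^1,\omega_j=w^2,\omega_k=w^3]$ over $i<j<k$, and then over the three cyclic rotations of $(w^1,w^2,w^3)$. Call the result $\Psi(w^1,w^2,w^3)$. For $|w|=\ell\ge3$ define
$$\partial\Delta(w)=\Delta(w)+\Delta(w_2)-\Delta(w_{[1,2]})-\Delta(w_{[2,\ell]}),$$
$$\Xi(w)=\Psi(w,w_2,w_2)-\Psi(w_{[1,2]},w_{[2,\ell]},w_2),$$
$$[F]_M=n\sum_{\ell\ge3}\ell\,g_\ell\,\big(\mathrm{Var}_{\rho_\ell}(\partial\Delta-\Xi)\big)^{1/2}.$$
This is a seminorm in $F$. Set $[F]_M=0$ for atypical $M$.

**Lemma 4.3.** *Suppose $K=O(n)$.*

(a) $[F]_M\le C\sqrt K\,\|F\|_M$.

(b) *If $F$ is a function of $N$ and $M$ is typical, then $|\mathbb E[F\sum_js''(\omega_j)\mid M]|\le C[F]_M$.*

(c) *If $F=\bar\Sigma_nf$ for a fixed bounded $f$, then $\mathbb E\,[F]_M=o(n)$.*

*Proof.* (a) Because of the rotations, each argument of $\Psi$ occupies a uniformly distributed position. So the first-order part of $\Psi$ is $\sum_i\Delta(w^i)$. Consequently $\partial\Delta-\Xi$ is a signed sum of boundedly many kernels of orders 2 and 3, evaluated on admissible lists. By (3.6),
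$$\|\partial\Delta-\Xi\|_{L^2(\rho_\ell)}\le Cg_\ell^{-1/2}\big(K^{1/2}n^{-1}+Kn^{-3/2}\big)\|F\|_M.\tag{4.1}$$
Summing over $\ell$ proves (a).

(b) Write $w=aby$, where $a,b$ are letters. Let $z_0,\dots,z_3$ be the lists of words before, between and after the three prescribed words, which we show in brackets. On each line below, the two concatenations have the same table:
$$\begin{aligned}
z_0[aby]z_1[b]z_2[b]z_3&\ \longleftrightarrow\ z_0[ab]z_2[by]z_1[b]z_3,\\
z_0[b]z_1[aby]z_2[b]z_3&\ \longleftrightarrow\ z_0[by]z_2[b]z_1[ab]z_3,\\
z_0[b]z_1[b]z_2[aby]z_3&\ \longleftrightarrow\ z_0[b]z_2[ab]z_1[by]z_3.
\end{aligned}$$
Exchanging $z_1$ and $z_2$ preserves the law of $(z_0,\dots,z_3)$. Thus $\Xi=0$.

By telescoping, $\Delta(w)-\sum_{i\le\ell-2}\partial\Delta(w_{[i,\ell]})$ belongs to $\mathcal L_\ell$. Now apply (3.4), together with $\|s''_\ell\|_2\le C\sqrt\ell$ and $\sum_{\ell\ge j}g_\ell\sqrt\ell\le Cjg_j$.

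(c) We have $\mathbb E\|F\|_M\le C\sqrt n$, so (4.1) controls the tail of the series defining $[F]_M$. It suffices to show that $\mathrm{Var}_{\rho_\ell}(\partial\Delta-\Xi)\to0$ for fixed $\ell$, uniformly in typical $M$.

Place a word $w$ between two independent infinite sequences of i.i.d. $\rho$-words. Let $\psi(w)$ be the expected sum of $f^K$ over the windows meeting $w$.

Prescribe one or three words $w^i$ of length at most $\ell$ at random positions. With probability tending to 1, these positions are far from each other and from the ends. The ratio $\mathbf P(\mathcal E\mid\text{prescribed words})/\mathbf P(\mathcal E)$ depends only on their lengths, and it tends to 1 by the local limit theorem. By the same theorem, given $\mathcal E$, any bounded number of neighbouring words are asymptotically i.i.d. with law $\rho$, in total variation. The expected contribution of the windows missing the prescribed words depends only on the prescribed lengths.

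So $\langle w^1\rangle$ and $\Psi(w^1,w^2,w^3)$ both have the form
$$(\text{a function of the lengths})+\sum_i\psi(w^i)+o(1),$$
uniformly in the words. The $\psi$ terms cancel in $\partial\Delta-\Xi$, which proves (c). ∎

Inserting Lemma 4.2 and Lemma 4.3(b) in (3.1), and using $\mathbb EM=1+\kappa n$, we obtain for $K=O(n)$
$$\mathcal I_{n,K}\le\sqrt{\mathcal I_{n,K}}\,\big(\sqrt{nJ_2}+C_2\sqrt{\kappa n}+C_\kappa\big)+C_\kappa\,\mathbb E\,[\Lambda^N]_M,\tag{4.2}$$
with $C_2$ independent of $\kappa$. If $\dot Q_2=0$, the first two terms in parentheses can be omitted.

### 4.2. Proof of Theorem 4.1

For a bounded function $f$ of $k$ signals,
$$\|\Lambda-\Lambda^N\|_2^2=nI-\mathcal I_{n,K}+o(n),\qquad \|\Lambda-\bar\Sigma_nf\|_2^2=n\big(I-2\dot Q_kf+\sigma^2(f)\big)+o(n).\tag{4.3}$$
If $k=2$, then $\bar\Sigma_nf$ is a function of $N$, so
$$\|\Lambda^N-\bar\Sigma_nf\|_2^2=\mathcal I_{n,K}-n\big(2\dot Q_2f-\sigma^2(f)\big)+o(n).\tag{4.4}$$
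This proves the first assertion. The equivalences follow from four steps, each valid along any subsequence.

**Step 1. If $K/n\to0$, then $\mathcal I_{n,K}/n\to J_2$.** By Lemma 4.3(a), the last term of (4.2) is at most $C_\kappa\sqrt{K\mathcal I_{n,K}}$. Let $n\to\infty$ and then $\kappa\to0$.

**Step 2. If $K/n\to\infty$, then $\mathcal I_{n,K}/n\to I$.** Fix $\varepsilon>0$. By (4.3), Proposition 2.2 and density, there is a linear combination $f$ of bounded product functions with $\|\Lambda-\bar\Sigma_nf\|_2\le\varepsilon\sqrt n$ for large $n$. Since $d\to0$, Proposition 3.1(b) with small $\eta$ puts $\bar\Sigma_nf$ within $\varepsilon\sqrt n$ of a function of $N$. Hence $\|\Lambda-\Lambda^N\|_2\le2\varepsilon\sqrt n$ for large $n$.

**Step 3. If $K=O(n)$ and $\mathcal I_{n,K}/n\to I$, then $I=J_2$.** By (4.3), there is a bounded $f$ with $\|\Lambda^N-\bar\Sigma_nf\|_2\le\varepsilon\sqrt n$ for large $n$. Lemma 4.3(a) and (c) then give $\mathbb E[\Lambda^N]_M\le C_\kappa\varepsilon n+o(n)$. In (4.2), let $n\to\infty$, then $\varepsilon\to0$, then $\kappa\to0$. We get $I\le\sqrt{IJ_2}$.

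**Step 4. If $K\ge cn$ and $\mathcal I_{n,K}/n\to J_2$, then $I=J_2$.** Choose bounded functions $h_j$ of two signals with
$$\varepsilon_j^2:=J_2-2\dot Q_2h_j+\sigma^2(h_j)\to0.$$
Since $\varepsilon_j^2\ge(\sqrt{J_2}-\sigma(h_j))^2$, we have $\sigma^2(h_j)\to J_2$.

Take $\phi,\eta,T$ as in Proposition 3.1. Here $d$ is bounded, so $\mathrm{Var}\,T\le C_\eta n$. Parts (a) and (c) give
$$\mathrm{Cov}(T,\Lambda^N-\bar\Sigma_nh_j)=n\big(\dot Q_{r+2}\phi_K-\sigma(\phi_K,h_j^K)\big)+o(n).$$
By (4.4) and Cauchy–Schwarz,
$$|\dot Q_{r+2}\phi-\sigma(\phi,h_j)|\le C_\eta\varepsilon_j+C\eta.$$
Thus $\sigma(\phi,h_j)\to\dot Q_{r+2}\phi$ for product functions, and hence for their linear combinations. For these, $(\dot Q_{r+2}\phi)^2\le J_2\sigma^2(\phi)$. By density $J_{r+2}\le J_2$ for every $r$, so $I=J_2$. ∎

## 5. Information beyond dimension 2

### 5.1. The order of the information

**Theorem 5.1.** *Assume (H0)–(H3). Let $r\ge1$ and $\varepsilon>0$, and suppose that $\dot Q_{r+1}=0$ and $\dot Q_{r+2}\ne0$. There are $c,C,K_0$ such that, for $K_0\le K\le n^{1-\varepsilon}$,*
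$$c\,\frac{K^r}{n^{r-1}}\le\mathcal I_{n,K}\le C\Big(1+\frac{K^r}{n^{r-1}}\Big).$$
*For $r=1$ this holds for all $K_0\le K\le n$, and without (H3).*

For $r\ge2$, the error $O(\sqrt K)$ in Lemma 4.3 is too large, and we need a more accurate switch.

Fix $\kappa=\delta/4$ and a typical $M$. Let $H$ be the table of pairs inside the words. Let $G$ be the table of the $M$ pairs (last letter of $\omega_j$, first letter of $\omega_{j+1}$), with $j$ taken modulo $M$. Write $u,v$ for the vectors of row and column sums of $G$, and $\pi$ for the vector of cell probabilities.

For a large constant $C_0$, let $\mathcal G$ be the event that every letter occurs at most $C_0d$ times and
$$\|G-M\pi\pi^T\|_{\rm op}\le d^{3/4},\qquad \|u-M\pi\|_\infty\le d^{3/4},\qquad \|v-M\pi\|_\infty\le d^{3/4}.$$
This event is determined by $(H,G)$. The next lemma is proved in Section 8.3.

**Lemma 5.2.** *Let $K\le n^{1-\varepsilon}$.*

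(a) $\mathbb P(\mathcal G^c\mid M)\le Cn^{-2}$.

(b) *Let $F$ be a function of $(H,G)$ vanishing outside $\mathcal G$. Let*
$$\mathcal A=([i,\ell],\{i+1\},A_3,\dots,A_k),\qquad \mathcal A'=([i,i+1],[i+1,\ell],A_3,\dots,A_k)$$
*be admissible, with $i\le\ell-2$, $2\le k\le r+1$ and $|A_j|\le2$ for $j\geq3$. Then*
$$\int\big|\langle w_{\mathcal A}\rangle-\langle w_{\mathcal A'}\rangle\big|\,\rho_\ell(dw)\le Cg_\ell^{-1/2}n^{-1}\|F\|_M.$$

*Proof of Theorem 5.1.* **Step 1. The lower bound, and the case $r=1$.** Choose a product $\phi$ of indicators with $\dot Q_{r+2}\phi\ne0$. For small $\eta$ and $K_0\le K\le n$, Proposition 3.1 gives $|\partial_\theta\mathbb ET|\ge cn$ and $\mathrm{Var}\,T\le Cnd^r$. By the Cramér–Rao inequality,
$$\mathcal I_{n,K}\ge cn/d^r=cK^r/n^{r-1}.$$
For $r=1$, the upper bound follows from (4.2) and Lemma 4.3(a).

**Step 2. Reduction to one word.** Decompose the law of $j$ consecutive letters according to the marks. It equals $(1-\kappa)^{j-1}\rho_j$ plus a combination of products of shorter $\rho_i$. By induction,
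$$\dot\rho_j=0\qquad(j\le r+1).\tag{5.1}$$

Average $\Lambda^N$ over the $M$ cyclic rotations of the list of words. The table $N$ is $H+G$ with the closing pair removed, so this average is a function of $(H,G)$. Multiply it by $1_{\mathcal G}$ and call the result $F$. Then $\|F\|_M\le\|\Lambda^N\|_M$.

The sum $\sum_js(\omega_j)$ is invariant under rotations, and it is bounded by $Cn$. Lemma 5.2(a) and (3.4) therefore give
$$\Big|\mathbb E\Big[\Lambda^N\sum_js(\omega_j)\Bigm|M\Big]\Big|\le C\|\Lambda^N\|_M+M\sum_\ell g_\ell\Big|\int\Delta(w)\,\dot\rho_\ell(dw)\Big|.\tag{5.2}$$

**Step 3. Cutting the word into pairs.** Abbreviate $\Delta(w_{\mathcal A})$ to $\Delta(\mathcal A)$, and let $\mathcal B=(A_3,\dots,A_k)$. Apply inclusion–exclusion over the sublists of $\mathcal B$ in (3.3). Together with Lemma 5.2(b), this gives
$$\begin{aligned}
\Delta([i,\ell],\mathcal B)={}&\Delta([i+1,\ell],\mathcal B)+\Delta([i,i+1],\mathcal B)-\Delta(\{i+1\},\mathcal B)\\
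&+\Delta([i,i+1],[i+1,\ell],\mathcal B)-\Delta([i,\ell],\{i+1\},\mathcal B)+\text{error},
\end{aligned}\tag{5.3}$$
where the error has $L^1(\rho_\ell)$-norm at most $Cg_\ell^{-1/2}n^{-1}\|F\|_M$.

Start from $\Delta([1,\ell])$. Apply (5.3) to every term whose list has at most $r$ members, one of them of length at least 3. All lists produced are admissible and have at most one member of length at least 3, which ends at $\ell$.

On the right of (5.3), the first term shortens the long member, the next two are not expanded again, and the last two have one more member. So the procedure stops after $O(\ell^r)$ applications. The remaining lists are of three kinds.

1. *Lists with $r+1$ members.* By (3.6), the norm of such a term is at most $Cg_\ell^{-1/2}K^{r/2}n^{-(r+1)/2}\|F\|_M$.
2. *Lists with at least two components.* By (3.6) and $K\le n$, the norm is at most $Cg_\ell^{-1/2}n^{-1}\|F\|_M$.
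3. *Connected lists with at most $r$ members, all of length at most 2.* Such a term depends on at most $r+1$ consecutive letters. Its $\dot\rho_\ell$-integral vanishes by (5.1) and stationarity.

Since $|s_\ell|\le C\ell$, the last term of (5.2) is at most
$$Cn\sum_\ell\ell^{r+1}g_\ell^{1/2}\big(K^{r/2}n^{-(r+1)/2}+n^{-1}\big)\|F\|_M\le C\Big(1+\sqrt{K^r/n^{r-1}}\Big)\|\Lambda^N\|_M.$$
Average over $M$ in (3.1) and use $\mathbb E\|\Lambda^N\|_M\le\sqrt{\mathcal I_{n,K}}$. ∎

The upper bound did not use $\dot Q_{r+2}\ne0$. Its constant depends on $\theta$ only through $\min p_{ij}$, a bound on $\dot P$, and the constants in (H2) and (H3).

### 5.2. Thresholds for consistent estimation

**Corollary 5.3.** *Let (H0)–(H3) hold uniformly on a nondegenerate compact interval $\Theta$, and let all signal laws lie in one finite-dimensional space of signed measures. Suppose that $Q_{r+1}$ is constant on $\Theta$ and that $\theta\mapsto Q_{r+2}$ is injective. Then a consistent estimator of $\theta$ based on $N$ exists if and only if*
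$$K_n/n^{1-1/r}\to\infty.$$

*Proof.* If the condition fails, then $\sup_\theta\mathcal I_{n,K}\le C$ along a subsequence. The total variation distance between the laws of $N$ at $\theta<\theta'$ is at most
$$\tfrac12\int_\theta^{\theta'}\sqrt{\mathcal I_{n,K}}\le C(\theta'-\theta).$$
For close $\theta,\theta'$ it stays below $1/2$, which excludes consistency.

If the condition holds, then $K\to\infty$ and $d^r/n\to0$. In Section 8.1, use a basis of the given space in place of the measures $q_i,\dot q_i$. Then $T$ does not depend on $\theta$, and $T/n$ estimates $Q_{r+2}\phi$ with $L^2$-error at most $C\eta+o(1)$, uniformly on $\Theta$.

Let $\eta\to0$ slowly, and let $\phi$ range over the indicators of a countable determining class of rectangles. We obtain consistent estimators of all their probabilities. The map from $\theta$ to these probabilities is continuous and injective on a compact set, so a minimum distance estimator is consistent. ∎

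## 6. Examples

### 6.1. Example 1: Gaussian signals

Let $X_t=\pm1$ be the symmetric chain with $\mathbb EX_0X_1=\theta\in(0,1)$. Let $q_x=\mathcal N(ax,1)$ with $a>0$ known, and use quantile cells. The law of a pair identifies $\theta$, since
$$Q_2=(1+\theta\,h\otimes h)\,Q_1^{\otimes2},\qquad h(y)=\tanh(ay).$$

For a function $f$ of two signals, let $f_0$ be its component that is $Q_1$-centered in each variable. The chain regenerates with probability $1-\theta$, so the argument for (8.1) below gives $\sigma^2(f)\ge(1-\theta)\|f_0\|^2$, with norms under $Q_1^{\otimes 2}$. Also $|\dot Q_2f|\le\|f_0\|\,Q_1h^2$ and $Q_1h^2\le a^2(1+a^2)$. Hence
$$J_2\le a^4(1+a^2)^2/(1-\theta).$$

Testing with $f=\sum_{j=1}^Lj\theta^{j-1}Y_0Y_j$ and letting $L\to\infty$ gives
$$\liminf_{a\to0}\frac I{a^4}\ge\sum_{j\ge1}j^2\theta^{2j-2}=\frac{1+\theta^2}{(1-\theta^2)^3}.$$
Therefore $\limsup_{a\to0}J_2/I\le4(1-\theta)^2$. A table with $o(n)$ cells can retain an arbitrarily small fraction of the information, even when the law of a pair identifies the parameter.

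### 6.2. Example 2: two states and a constant law of pairs

Keep the same hidden chain, with $\theta\in[1/2,3/4]$. Take $S=[0,1]$, equal cells, and $h(y)=2y-1$. Let $q_x$ have density $1+xh/(2\sqrt\theta)$.

Then $Q_2$ has density $1+\frac14h\otimes h$ for every $\theta$, whereas $(Y_0,Y_2)$ has density $1+\frac\theta4h\otimes h$. So $r=1$, and $\mathcal I_{n,K}\asymp K$ for $K_0\le K\le n$. The table permits consistent estimation as soon as $K\to\infty$.

### 6.3. Example 3: every threshold occurs

Let the hidden state be $x=(x_0,\dots,x_r)\in\{\pm1\}^{r+1}$. With probability $1/2$, redraw it uniformly. Otherwise move to $(x_1,\dots,x_r,\epsilon x_0)$, where $\epsilon$ is an independent sign of mean $\theta\in[-1/2,1/2]$. The signal has density $1+x_0h$ on $[0,1]$, with $h$ as in Example 2.

Any $r+1$ consecutive signals are independent and uniform, while
$$\mathbb E\,h(Y_0)h(Y_{r+1})=2^{-r-1}\theta/9.$$
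Both Theorem 5.1 and Corollary 5.3 apply, with threshold $n^{1-1/r}$.

## 7. Comparison with the MEE and the MLE

The asymptotic variance of the MEE in [9] is $\sigma^2(\Lambda_2)/(Q_2\Lambda_2^2)^2$, which is at least $1/J_2$. In regular models, that of the maximum likelihood estimator (MLE) is $1/I$.

1. With $o(n)$ cells, even the exact likelihood of the table has only $nJ_2+o(n)$ information. The gap between $J_2$ and $I$ is caused by the reduction of the data, whatever criterion is then optimized.
2. When this gap is positive, recovering a fixed part of it requires $K$ of order $n$. Recovering all of it requires $K\gg n$.
3. In Examples 2 and 3 the criterion of the MEE is constant in $\theta$. Above the threshold, the same table still yields a consistent estimator.

We have not identified the constants in Theorem 5.1, nor the value of $\mathcal I_{n,K}/n$ when $K/n$ has a finite positive limit. For $r\ge2$, the upper bound is proved only for $K\le n^{1-\varepsilon}$.

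## 8. Appendix

### 8.1. Proof of Proposition 3.1

Divide the letters into groups of sizes between $L$ and $2L$. View the $q_i$ and $\dot q_i$ as vectors in $\mathbb R^K$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of all their restrictions to single groups. It is block diagonal, and its kernel has dimension at most $2mK/L$.

For $1\le i\le r$ set $\Pi_i=\Pi\,\mathrm{diag}(f_i^K)\,\Pi$. This symmetric matrix annihilates every $q_j$ and $\dot q_j$. Its entries are bounded by 1 and vanish between different groups. Moreover,
$$\frac1K\sum_a|\Pi_i(a,a)-f_i^K(a)|^2\le\frac4K\sum_a\|e_a-\Pi e_a\|^2\le\frac{8m}L.$$
Choose $L$ large in terms of $\eta$. Then, for large $K$,
$$\phi_K=f_0^K\otimes\mathrm{diag}\,\Pi_1\otimes\dots\otimes\mathrm{diag}\,\Pi_r\otimes f_{r+1}^K$$
is within $\eta$ of $\phi$. Define
$$T=\sum_{\mathbf t}\xi_{\mathbf t},\qquad \xi_{\mathbf t}=f_0^K(W_{t_0-1})\prod_{i=1}^r\Pi_i(W_{t_{i-1}},W_{t_i-1})\ f_{r+1}^K(W_{t_r}),$$
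where $\mathbf t=(t_0,\dots,t_r)$ ranges over tuples of distinct elements of $\{1,\dots,n\}$. This is a symmetric function of the $n$ observed pairs, hence a function of $N$.

Call the components of the union of the steps $[t_i-1,t_i]$ *runs*. Call a time *free* in a product if its letter appears exactly once, and appears as an argument of some $\Pi_i$. A product with a free time has zero expectation, with zero $\theta$-derivative. To see this, condition on the hidden chain and use $\Pi_iq_j=\Pi_i\dot q_j=0$.

There are three types of tuples.

- **(i)** Those with $t_i=t_0+i$ for all $i$. Their sum is $\Sigma_n\phi_K$.
- **(ii)** The other tuples with one run. There are $O(n)$ of them. Some $\Pi_i$ links two distinct times, so $\|\xi_{\mathbf t}\|_2\le CK^{-1/2}$.
- **(iii)** Those with $\nu\ge2$ runs. At least $2\nu-2$ endpoints of runs are free.

Thus $U$ is the sum over types (ii) and (iii). Part (a) follows, using (F3) and Cauchy–Schwarz for type (ii).

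For (b), expand the variance over pairs $\mathbf t,\mathbf t'$. If they have no common time, their covariance vanishes unless both are of type (ii). Such pairs contribute $O(n/K)$ by (F2). Among pairs with a common time, the products of means also total $O(n/K)$.

It remains to sum $\mathbb E\xi_{\mathbf t}\xi_{\mathbf t'}$ over pairs with a common time. For a nonzero term there is no free time. As $r\ge1$, every run of the union then contains at least two of the $2r+2$ steps, counted with multiplicity. So there are $\nu\le r+1$ runs, and $O(n^\nu)$ pairs for each $\nu$.

The links given by the $\Pi_i$ connect all the runs. Keeping a spanning tree of links gives $\mathbb E|\xi_{\mathbf t}\xi_{\mathbf t'}|\le CK^{1-\nu}$. For $\nu=1$ we have the better bound $C/K$, because type (i) is excluded. Hence
$$\mathrm{Var}\,U\le C\Big(\frac nK+n\sum_{\nu=2}^{r+1}d^{\nu-1}\Big)\le Cn(d+d^r).$$

For (c), take $\|f\|_\infty=1$. Type (ii) contributes $O(nK^{-1/2})$ by (F2). For type (iii), $\mathbb E[\xi_{\mathbf t}f(W_{j-1},W_j)]$ vanishes unless the free times are exactly $j-1$ and $j$. Then there are two runs, and two possibilities.

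- The step $[j-1,j]$ bridges the runs. This gives $O(n)$ terms of size $O(K^{-1})$.
- That step is itself a run, and both its ends are linked to the other run. This gives $O(n^2)$ terms of size $O(K^{-2})$.

This proves (c). ∎

### 8.2. Proof of Lemma 4.2

Constants in this proof do not depend on $\kappa$, and norms are taken under products of $\pi$. On letters we have
$$\rho_1=Q_1,\qquad (1-\kappa)\rho_2=Q_2-\kappa\,Q_1\otimes Q_1.$$
If $\dot Q_2=0$, then $\dot\rho_\ell$ vanishes on $\mathcal L_\ell$, so $s'_\ell=0$.

In general, by (F3) we may assume $\ell\ge3$. We must bound $\dot\rho_\ell\lambda$ for $\lambda\in\mathcal L_\ell$ of variance 1. After shifting indices and discarding a constant, we can write
$$\lambda=\alpha(w_1)+\sum_{i<\ell}f(w_i,w_{i+1})+\beta(w_\ell),\qquad f(a,b)=f_0(a,b)+f_1(a),$$
where $\alpha,\beta,f_1$ are centered and $f_0$ is centered in each variable.

Split the $R$-chain again, with marking probability $\delta/2$, and condition on the new marks. Then $\lambda$ is a sum of functions of single independent pieces and of the terms $f_0(w_i,w_{i+1})$ across marked steps. All these terms are uncorrelated. Keeping only the marked steps and the one-letter pieces, we get
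$$1=\mathrm{Var}\,\lambda\ge c\big(\ell\|f_0\|^2+\ell\|f_1\|^2+\|\alpha+f_1\|^2+\|\beta\|^2\big).\tag{8.1}$$
Thus $\|f\|\le C\ell^{-1/2}$ and $\|\alpha\|+\|\beta\|\le C$.

Let $\sigma_R^2$ be the analogue of $\sigma^2$ for the matrix $R$. By (F2), the covariance of $\sum_if$ with the two boundary terms is $O(\|f\|)$. Hence
$$(\ell-1)\sigma_R^2(f)\le1+C\ell^{-1/2}.$$

We have $R_{ij}/p_{ij}=1+O(\kappa)$ and $R^j-\mathbf 1\mu=(1-\kappa)^{-j}(P^j-\mathbf 1\mu)$. Comparing the two covariance series term by term gives $|\sigma_R^2(f)-\sigma^2(f)|\le C\kappa\|f\|^2$. Also $|\dot\rho_2f-\dot Q_2f|\le C\kappa\|f\|$. Therefore
$$|\dot\rho_\ell\lambda|\le(\ell-1)\sqrt{J_2}\,\sigma(f)+C\kappa\sqrt\ell+C\le\sqrt{\ell J_2}+C_1(1+\kappa\sqrt\ell).\qquad∎$$

### 8.3. Proof of Lemma 5.2

**Step 1. Part (a).** The bound on the letter counts fails with probability at most $Ke^{-cd}$, by Chernoff's inequality given the marks and the hidden chain. Under $\mathbf P$, the entries of $u$ and $v$ are binomial, and each pair counted by $G$ has law $\pi\otimes\pi$. These $M$ pairs split into three classes, each consisting of independent pairs.

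We use the matrix Bernstein inequality [15, Theorem 1.6]. If $Z_j$ are independent centered $K\times K$ matrices of norm at most 2, and both $\|\sum\mathbf EZ_jZ_j^T\|$ and $\|\sum\mathbf EZ_j^TZ_j\|$ are at most $\tau$, then
$$\mathbf P\Big(\Big\|\sum_jZ_j\Big\|\ge x\Big)\le2K\exp\Big(-\frac{x^2/2}{\tau+2x/3}\Big).$$
Here $\tau\le Cd$. Combining this with the binomial bounds and (3.2), we get $\mathbb P(\mathcal G^c\mid M)\le C\sqrt n\,Ke^{-c\sqrt d}$. This suffices because $d\ge n^\varepsilon$.

**Step 2. The law of $G$.** Fix $M$ labelled words. Let $\Omega(a,b)$ count those with first letter $a$ and last letter $b$, so that $\Omega\mathbf 1=v$ and $\Omega^T\mathbf 1=u$. Suppose $u,v$ are positive, as they are on $\mathcal G$. Let $D_u,D_v$ be the corresponding diagonal matrices.

Form a bipartite multigraph with edges from first letters to last letters given by $\Omega$, and edges back given by $G$. Its Eulerian circuits correspond to the cyclic orders of the words with table $G$, each counted $\prod G(a,b)!$ times.

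By the BEST and matrix-tree theorems [18, Section 5.6], the number of Eulerian circuits is $\prod_x(\deg^+x-1)!$ times any principal cofactor of the Laplacian. Taking a Schur complement, this cofactor is $\det D_u$ times a principal cofactor of
$$D_v-\Omega D_u^{-1}G.$$
This last matrix has zero row and column sums, so all its cofactors equal
$$M^{-1}\det\big(D_v-\Omega D_u^{-1}G+vv^T/M\big)=M^{-1}\det(\mathrm{Id}-\Omega B)\det D_v,$$
where $B_0=D_u^{-1}GD_v^{-1}$ and $B=B_0-\mathbf 1\mathbf 1^T/M$.

Hence a uniform cyclic order produces a given table $G$ with margins $u,v$ with probability
$$\gamma(G)\det(\mathrm{Id}-\Omega B),\tag{8.2}$$
where $\gamma(G)$ depends on $G$ alone.

On $\mathcal G$ we have $u_a,v_a\asymp d$, $\|\Omega\|_{\rm op}\le Cd$, and $\|G-uv^T/M\|_{\rm op}\le Cd^{3/4}$. So $\|B\|_{\rm op}\le Cd^{-5/4}$ and $\|\Omega B\|_{\rm op}\le Cd^{-1/4}$. Put
$$Z=B(\mathrm{Id}-\Omega B)^{-1}=\sum_{j\ge0}B(\Omega B)^j.$$
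Since $B_0\Omega\mathbf 1=\mathbf 1$ and $\mathbf 1^T\Omega B_0=\mathbf 1^T$, the $j$th term equals $B_0(\Omega B_0)^j-\mathbf 1\mathbf 1^T/M$. With $h_0=\lceil8/\varepsilon\rceil$, we obtain the entrywise bound
$$|Z|\le\frac Cn+\sum_{j<h_0}B_0(\Omega B_0)^j.\tag{8.3}$$

**Step 3. The effect of a switch.** Let $a=w_i$, $b=w_{i+1}$ and $z=w_\ell$. Replacing the prescribed words $w_{\mathcal A}$ by $w_{\mathcal A'}$ preserves $H$, $u$, $v$ and the total length. It adds $(e_a-e_b)(e_b-e_z)^T$ to $\Omega$. So it multiplies (8.2) by
$$1-(e_b-e_z)^TZ(e_a-e_b).$$

For word indices $x,y$, let $\bar Z(x,y)=|Z(\text{last letter of }\omega_x,\text{first letter of }\omega_y)|$. Put $\zeta(j_1,j_2)=\sum_{x,y\in\{j_1,j_2\}}\bar Z(x,y)$. Since $F$ depends only on $(H,G)$, the difference $|\langle w_{\mathcal A}\rangle-\langle w_{\mathcal A'}\rangle|$ is at most the average, over distinct $j_1,\dots,j_k$, of
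$$\mathbf E\big[|F^*|\,\zeta(j_1,j_2)\bigm|(\omega_{j_1},\dots,\omega_{j_k})=w_{\mathcal A}\big].$$

Let $\ell_1=\ell-i+1$, and let $\mathcal A$ have $\nu$ components. Call $(j_1,j_2)$ *matched* if $|\omega_{j_1}|=\ell_1$ and $\omega_{j_2}$ consists of the second letter of $\omega_{j_1}$ alone.

On $\mathcal G$, a matched pair has at most $M^{\nu-1}(C_0d)^{k-1-\nu}$ extensions $(j_3,\dots,j_k)$ giving a list of the form $w_{\mathcal A}$. Indeed, there are at most $M$ choices for the first word of each new component, and at most $C_0d$ choices for a word containing a letter already determined. Using (3.5), we bound the integral in part (b) by
$$\frac C{n\,g_{\ell_1}}\ \mathbb E\Big[|F|\,\frac1d\sum_{\text{matched}}\zeta(j_1,j_2)\Bigm|M\Big].\tag{8.4}$$

**Step 4. Counting fixed points.** Define the $M\times M$ matrix
$$\mathsf A=\frac1{2C_0d}\sum_{\text{matched}}(e_{j_1}+e_{j_2})(e_{j_1}+e_{j_2})^T,$$
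and set $\mathsf A=0$ if some letter occurs more than $C_0d$ times. Its row and column sums are at most 1. The sum of its entries is at most $2M_1$, where $M_1$ is the number of words of length $\ell_1$. By (3.2), $\mathbb E[M_1\mid M]\le CMg_{\ell_1}$.

Let $\mathsf U$ be the doubly stochastic matrix that averages over words with the same last letter. Let $\mathsf V$ do the same for first letters, and let $\mathsf S$ be the matrix of the cyclic successor map. Evaluated at the last letter of $\omega_x$ and the first letter of $\omega_y$, the matrix $B_0(\Omega B_0)^{h-1}$ equals $(\mathsf{USV})^h(x,y)$. By (8.3), on $\mathcal G$,
$$\frac1d\sum_{\text{matched}}\zeta\le C\Big(\frac{M_1}n+\sum_{h=1}^{h_0}\mathrm{tr}\big(\mathsf A(\mathsf{USV})^h\big)\Big).\tag{8.5}$$

Relabel the words uniformly at random, and condition on the labelled words. Then $\mathsf A,\mathsf U,\mathsf V$ are fixed and, by exchangeability, $\mathsf S$ is a uniform $M$-cycle. We claim that
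$$\mathbb E_{\mathsf S}\big[\mathrm{tr}(\mathsf A(\mathsf{USV})^h)\big]^2\le\frac{C_h}M\sum_{x,y}\mathsf A(x,y).\tag{8.6}$$

By Birkhoff's theorem and Jensen's inequality, it is enough to treat permutation matrices $\mathsf U,\mathsf V$, possibly different at each occurrence, and a partial permutation matrix $\mathsf A$. The trace then counts the starting points whose trajectory returns to them. As in Broder and Shamir [2], reveal the values of $\mathsf S$ only when they are needed.

When at most $2h$ values are known, a new value equals any specified point with probability at most $1/(M-2h-1)$. Suppose the first call to $\mathsf S$ in a trajectory is new. If the trajectory returns, its last new call must lead either to an argument already used or to the starting point. This has probability at most $C_h/M$.

After one trajectory has been revealed, at most $h$ starting points have a first call that is not new. Thus each point in the domain of $\mathsf A$ returns with probability at most $C_h/M$, and, given that it returns, the expected number of returning points is at most $h+C_h$. This proves (8.6).

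Consequently the right side of (8.5) has conditional second moment at most $Cg_{\ell_1}$ given $M$. By Cauchy–Schwarz, (8.4) is at most $Cg_{\ell_1}^{-1/2}n^{-1}\|F\|_M$. Since $g_{\ell_1}\ge g_\ell$, the proof is complete. ∎
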